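# What Poisson Attack Counts Guarantee in Networked Control: Retransmission Timers, Stochastic Delays and Pulsing Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a control loop closed over one network. An attack pulse destroys the packet in flight, the delays $\tau$ are i.i.d., and a lost packet is followed by a new attempt after a fixed time $\rho$. The attack is independent of the loop's own randomness. Its number of pulses in every interval is Poisson with rate $\lambda$, but it need not be a Poisson process.

A Poisson process keeps the network attack-active for a fraction of time at most $\lambda E\tau$. Suppose that the waiting times after deliveries are i.i.d., bounded and incommensurate with $\rho$, and that the delays have a bounded density. We show that the worst-case fraction is then exactly $\min\{1,\lambda\rho\}$, however short the delays are. Stationary attacks approach this value with positive probability. If all transmissions lie on the grid $\rho\mathbb Z$, the worst-case fraction is at most $E\min\{1,\lambda\tau\}$, with equality for periodic transmission.

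We also find the exact worst-case growth rate of the exponential moments of the number of losses. It is the same for all acknowledgement-based triggers with bounded waiting times. These results give stability thresholds that are sharp for loops attaining the usual two-mode Lyapunov estimate.

**Index Terms.** Denial-of-service attack, quasi-Poisson process, stochastic network delay, triggered strategy.

## I. Introduction

A pulsing denial-of-service (DoS) attack does harm only when a pulse meets a packet. Zhang, Jin and Su [1] study such attacks on networks with stochastic delays, assuming that the number of pulses is Poisson distributed. Their certificate decays at rate $\varpi^0$ in the attack-over mode and grows at rate $\varpi^1$ in the attack-active mode. With $\rho$ the retransmission time, their Condition 3 reads
$$
\lambda\rho<\bar\kappa:=\frac{\varpi^0}{\varpi^0+\varpi^1}. \tag{1}
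$$
This condition charges one lost packet to every pulse. It appears very conservative, because a Poisson process rarely hits a short flight. The conclusion of [1] remarks on how little trace the pulses leave.

However, the hypothesis of [1] concerns counts, and Poisson counts do not make a Poisson process. Rényi [2] proved that they do if imposed on all finite unions of intervals. Shepp (see [3]) and Moran [4] showed that single intervals are not enough, and Szász [5] gave examples for several intervals. We therefore ask: *how many packets can an attacker destroy if its count in every interval must be exactly Poisson?*

The first contribution is an embedding theorem. The classical examples show that the counts leave some freedom, and Theorem 1 measures that freedom. Take any pulse pattern with a bounded number of points, a bounded density and mean intensity at most $\lambda$. On an event of positive probability, a stationary attack with exact Poisson counts can play this pattern for all but an arbitrarily small fraction of the time.

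The second contribution is the worst-case attack-active fraction (Theorem 2). For i.i.d. waiting times incommensurate with $\rho$, and under a mild condition on the delays, it equals $\min\{1,\lambda\rho\}$. Hence (1) cannot be improved by shortening the delays. Placing the transmissions on a fixed grid replaces $\rho$ by the delay in this bound. Attacks timed to a retransmission timer are due to Kuzmanovic and Knightly [6]. Sufficiency of conditions like (1) is essentially known from De Persis and Tesi [7], Dolk *et al.* [8] and Cetinkaya, Ishii and Hayakawa [9], who bound the attack frequency or the loss ratio. To our knowledge, the converse under an exact law for the counts is new, as is the protection given by the grid.

The third contribution concerns moments (Theorem 3). There the grid does not help. Neither does requiring the attack to be ergodic, with Poisson joint counts on any fixed number of intervals.

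Section II sets up the model. Section III constructs the attacks and derives the thresholds. Section IV treats a zero-order-hold example, and Section V concludes.

## II. Preliminaries

### A. Notations

A set of pulses is identified with its counting measure. We write $P_H$ for the law of the Poisson process of rate $\lambda$ on $[0,H)$, and $p_k(t):=e^{-\lambda t}(\lambda t)^k/k!$. For measures, $Q\le CP$ means $Q(A)\le CP(A)$ for every event $A$. We use two standard facts.

**(F1)** Uncorrelated random variables with a common mean and bounded variances obey the strong law of large numbers [10, Thm. 5.1.2].

**(F2)** Let $M_n$ be a martingale with $M_0=0$ and increments bounded by $C$, and let $\varepsilon>0$. Then $\sup_n(|M_n|-\varepsilon n)$ is almost surely finite, with a tail bound depending only on $C$ and $\varepsilon$. This follows from Azuma's inequality and a union bound. In particular, $M_n=o(n)$ almost surely.

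### B. Networked Control Configuration

We consider one of the networks of [1]. Packets are sent at instants $0=t_0<t_1<\cdots$. Packet $j$ is *lost* if a pulse lies in $[t_j,t_j+\tau_j]$, and is *delivered* otherwise.

**Assumption 1.** The delays $\tau_j$ are i.i.d. with a continuous distribution function $F$, and $0<\tau_j\le\tau_{mad}<\rho$. We write $\bar F:=1-F$.

### C. Pulsing Attacks with Poisson Counts

**Definition 1.** An *attack* is a simple point process $N$ on $\mathbb R$. It is *$r$-Poisson* if its counts in any $r$ bounded intervals have the same joint law as those of the Poisson process of rate $\lambda$.

Every 1-Poisson attack has the count law required in [1, Assumption 3], and has it on every interval.

**Proposition 1.** A 1-Poisson attack has the first and second moment measures of the Poisson process. Consequently, for bounded Borel $\varphi$ on $[0,a)$, the sums $Y_i:=\sum_{x\in N\cap[ia,(i+1)a)}\varphi(x-ia)$ satisfy
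$$
\frac1n\sum_{i=0}^{n-1}Y_i\to\lambda\int_0^a\varphi(s)\,ds\quad\text{a.s.}
$$

**Proof:** Put $w(I):=\operatorname{Var}N(I)=\lambda|I|$. For consecutive intervals $I_1,I_2,I_3$, with $I_2$ possibly empty,
$$
2\operatorname{Cov}(N(I_1),N(I_3))=w(I_1\cup I_2\cup I_3)-w(I_1\cup I_2)-w(I_2\cup I_3)+w(I_2)=0 .
$$
This determines the second moment measure on rectangles, hence everywhere. The $Y_i$ are thus uncorrelated, and (F1) applies. ∎

### D. Triggered Strategy

The transmission instants obey
$$
t_{j+1}=\begin{cases}t_j+\rho,&\text{packet } j \text{ lost},\\ t_j+\Theta_j,&\text{packet } j \text{ delivered},\end{cases}\qquad \rho\le\Theta_j\le\bar T. \tag{2}
$$

**Assumption 2.** The waiting time $\Theta_j$ is a measurable function of the initial state, of the delays and outcomes of packets $0,\dots,j$, and of private i.i.d. variables $\xi_0,\dots,\xi_j$. The attack and the sequences $(\tau_j)$ and $(\xi_j)$ are mutually independent.

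For a deterministic plant, this covers event triggers that have a timeout and see the attack only through acknowledgements. The constant $\rho$ is $\tau^1_{miet}$ of [1], and $\Theta_j\equiv\tau^0_{miet}$ is the time-triggered case of the strategy there. The reset rule of [1], which reads the inter-attack times, is not covered.

Let $\mathcal G_j$ be generated by the whole attack and by $(\tau_i,\xi_i)_{i<j}$. Let $s_j$ be the distance from $t_j$ to the first pulse in $[t_j,\infty)$. Both $t_j$ and $s_j$ are $\mathcal G_j$-measurable, and
$$
\mathbb P(\text{packet } j\text{ is lost}\mid\mathcal G_j)=\bar F(s_j). \tag{3}
$$

## III. Mathematical Formulation

Let $K(t)$ be the number of lost packets sent before $t$, so that $\rho K(t)$ measures the attack-active time. Let $R(t)$ be the number of *outages*, that is, maximal runs of consecutive losses, that begin before $t$. Flights are disjoint, so
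$$
K(t)\le\min\{N([0,t+\rho)),\ t/\rho+1\}. \tag{4}
$$

**Definition 2.** A number $\kappa$ *bounds the losses* of an attack if, for each $\varepsilon>0$, the variable $\sup_t[\rho K(t)-(\kappa+\varepsilon)t]$ is bounded in probability, uniformly in the initial state. The *worst-case fraction* $\kappa^*$ is the infimum of the numbers that bound the losses of every 1-Poisson attack.

Under the Poisson process, each packet is lost with probability $1-Ee^{-\lambda\tau}$ given the history up to its sending time. By (F2), the number $1-Ee^{-\lambda\tau}\le\lambda E\tau$ bounds the losses of that attack.

### A. Constraints

The first two conditions describe alternative schedules.

**Condition 1** (Incommensurate timers). The $\Theta_j=\xi_j$ are i.i.d., and there is no integer $n\ge1$ with $n\Theta_0/\rho\in\mathbb Z$ a.s. Moreover $\int_0^\rho ds/F(s)=\infty$, with $1/0:=\infty$.

A constant $\Theta_j\equiv T$ qualifies when $T/\rho$ is irrational. The integral diverges whenever the delays have a bounded density or a positive lower bound.

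**Condition 2** (Slotted transmissions). $\Theta_j\in\rho\mathbb Z$ for all $j$.

The other two conditions concern a certificate $\mathcal U(t)\ge0$ along the solutions. Here $\varpi^0,\varpi^1,C>0$ and $b\ge0$ are constants, and $c:=(\varpi^0+\varpi^1)\rho$.

**Condition 3** (Upper estimate). $\mathcal U(t)\le C\,\mathcal U(0)\,e^{-\varpi^0t+cK(t)}$.

**Condition 4** (Lower estimate). $\mathcal U(t)\ge C^{-1}\mathcal U(0)\,e^{-\varpi^0t+cK(t)-bR(t)}$.

Condition 3 is the pathwise form of the two-mode estimate of [1]. Condition 4 says that both rates are attained, up to a bounded factor per outage. The scalar comparison system satisfies both with $b=0$.

We call the loop *stable in probability* if, for some $\gamma>0$, the variable $\sup_te^{\gamma t}\mathcal U(t)/\mathcal U(0)$ is bounded in probability, uniformly in the initial state. If $\mathcal U$ lies between $\mathcal K_\infty$ functions of the distance to the attractor, this implies uniform global asymptotic stability in probability.

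### B. Attack Construction

**Definition 3.** A *pattern* is a law $\Pi$ on subsets of $[0,H)$ with three properties:

- it has at most $k_0$ points, for some $k_0$;
- $\Pi\le C_\Pi P_H$ for some constant $C_\Pi$;
- its mean measure is at most $\lambda\,dt$.

The next lemma plays a pattern in one window and lets a small residual population restore the Poisson law of the running count. Repairing marginals by a second population is an idea from the construction of "fake" processes; see, e.g., [11].

**Lemma 1.** Let $\Pi$ be a pattern and $\alpha\in(0,1/3)$. For all large $S$ there is a kernel that assigns to each integer $k\ge0$ a random pair $(G,X)$, with $G\in\{0,1\}$ and $X\subset[0,H)$, such that the following holds when $k$ is Poisson with mean $\lambda S$.

1. $\mathbb P(G=1)\ge1-3\alpha$, and $X$ has law $\Pi$ given $k$ and $G=1$.
2. $k+X([0,s])$ is Poisson with mean $\lambda(S+s)$ for all $s\in[0,H]$.
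3. The law of $X$ given $k$ is at most $C_SP_H$, with $C_S$ independent of $k$.

**Proof:** Let $B:=\{k:|k-\lambda S|\le S^{2/3}\}$. As $S\to\infty$, we have $\mathbb P(k\in B)\to1$ and
$$
\frac{p_{k+i}(S+s)}{p_k(S)}=e^{-\lambda s}\Big(1+\frac sS\Big)^k\prod_{l=1}^i\frac{\lambda(S+s)}{k+l}\to1,
$$
uniformly in $k\in B$, $0\le i\le k_0$ and $s\in[0,H]$. Take $S$ so large that $\mathbb P(k\in B)\ge1-\alpha$ and, in this range,
$$
(1-2\alpha)\,p_k(S)\le(1-\alpha)\,p_{k+i}(S+s). \tag{5}
$$
If $k\in B$, set $G=1$ with probability $1-2\alpha$. In all other cases set $G=0$. On $\{G=1\}$ draw $X$ from $\Pi$. This gives item 1.

Under $\Pi$, let $\pi_i(s)$ be the probability of exactly $i$ points in $[0,s]$, and let $m_i$ be the sub-probability density of the $(i+1)$th point. Both vanish for $i\notin[0,k_0]$. We have $\dot\pi_i=m_{i-1}-m_i$ a.e., and we may take $\sum_im_i\le\lambda$. Define
$$
g_n(s):=(1-2\alpha)\sum_{k\in B}p_k(S)\pi_{n-k}(s),\qquad f_n(s):=(1-2\alpha)\sum_{k\in B}p_k(S)m_{n-k}(s).
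$$
Then $g_n(s)=\mathbb P(G=1,\ k+X([0,s])=n)$ and $\dot g_n=f_{n-1}-f_n$. By (5),
$$
0\le g_n(s)\le(1-\alpha)p_n(S+s),\qquad 0\le f_n(s)\le(1-\alpha)\lambda p_n(S+s).
$$
Therefore
$$
\beta_n(s):=\frac{\lambda p_n(S+s)-f_n(s)}{p_n(S+s)-g_n(s)}\in[\alpha\lambda,\lambda/\alpha].
$$

On $\{G=0\}$, let $X$ be the set of jump times of the pure birth process with rates $\beta_n(s)$ started at $k$. The probabilities $y_n(s):=\mathbb P(G=0,\ k+X([0,s])=n)$ solve
$$
\dot y_n=\beta_{n-1}y_{n-1}-\beta_ny_n,\qquad y_n(0)=p_n(S)-g_n(0),
$$
with $y_{-1}=0$. Since $\dot p_n=\lambda p_{n-1}-\lambda p_n$, the functions $p_n(S+s)-g_n(s)$ solve the same system. The system is triangular, so its solution is unique. Thus $y_n(s)+g_n(s)=p_n(S+s)$, which is item 2.

Finally, $\beta_n=\lambda$ for $n>n_1:=\max B+k_0$. The density of the birth process with respect to $P_H$ is the product of $\beta/\lambda$ over its jumps, multiplied by $\exp\int_0^H(\lambda-\beta)\,ds$. This is at most $\alpha^{-n_1-1}e^{\lambda H}$. Together with $\Pi\le C_\Pi P_H$, this gives item 3. ∎

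**Theorem 1.** Let $\Pi$ be a pattern and $\delta\in(0,1)$. There exist a stationary 1-Poisson attack, an event $A$ of positive probability, windows $W_j=[\sigma+jH,\sigma+(j+1)H)$ with a bounded random shift $\sigma$, and indicators $G_j$, with the following properties on $A$.

1. On $\{G_j=1\}$, the pulses in $W_j$ have law $\Pi$, conditionally on $\sigma$, the earlier pulses and $(G_i)_{i\le j}$.
2. Almost surely, $\lim_n n^{-1}\sum_{j=0}^{n-1}G_j\ge1-\delta$.

**Proof:** *Step 1: one cell.* Put $\alpha=\delta/6$, and choose $j_0$ so that Lemma 1 holds for $S\ge j_0H$. Take an integer $j_1\ge2j_0/\delta$ and set $\ell:=j_1H$.

Fill the first $j_0$ windows of the *cell* $[0,\ell)$ with a Poisson process, and set $G_j=0$ there. Fill each later window by Lemma 1, with $S=jH$ and with $k$ the number of pulses placed so far. Let $Q$ be the resulting law of the pulses in the cell. By induction on the windows:

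- the count in $[0,t)$ is Poisson with mean $\lambda t$ for every $t\le\ell$;
- $Q\le C'P_\ell$ for some $C'\ge1$;
- the expected fraction of windows with $G_j=1$ is at least $(1-\delta/2)^2\ge1-\delta$.

*Step 2: a complementary law.* Let $\epsilon:=1/(2C')$ and
$$
Q':=\frac{P_\ell-\epsilon Q}{1-\epsilon}.
$$
This is a probability law. The count in $[0,t)$ is Poisson with mean $\lambda t$ under $Q'$, because this holds under both $P_\ell$ and $Q$.

*Step 3: the attack.* Toss one coin, whose heads event $A$ has probability $\epsilon$. Fill all cells $[i\ell,(i+1)\ell)$, $i\in\mathbb Z$, independently, from $Q$ on $A$ and from $Q'$ off $A$. Off $A$, set all $G_j=0$.

Each single cell has law $P_\ell$, so an interval inside one cell has the correct count. Any other interval consists of a final piece $I_1$ of some cell and a remainder $I_2$. The remainder is made of whole later cells and an initial piece of one more. Given the coin and the cell containing $I_1$, the count $N(I_2)$ is Poisson with mean $\lambda|I_2|$, *for either value of the coin*. Hence it is independent of $N(I_1)$, which is Poisson with mean $\lambda|I_1|$. Their sum has the required law.

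Translate everything by an independent $\sigma$, uniform on $[0,\ell)$. This preserves the count laws and makes the attack stationary. Item 1 holds by construction, and item 2 is the strong law over cells. ∎

The intensity bound in Definition 3 is the natural limit. By Proposition 1, along any fixed grid of windows, the pulses of a 1-Poisson attack are almost surely equidistributed with density $\lambda$.

### C. Stability Guarantee

**Theorem 2.** Let Assumptions 1–2 hold, and put $q:=\min\{1,\lambda\rho\}$.

**(a)** We have $\kappa^*\le q$, with equality under Condition 1. More precisely, under Condition 1 and for each $\varepsilon>0$, there is a stationary 1-Poisson attack for which, with positive probability,
$$
\rho K(t)\ge(q-\varepsilon)t\quad\text{and}\quad R(t)\le\varepsilon t \tag{6}
$$
for all large $t$. There is also a 1-Poisson attack, not required to be stationary, for which (6) holds almost surely along a sequence $t\to\infty$.

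**(b)** Under Condition 2, $\kappa^*\le E\min\{1,\lambda\tau\}$, with equality if $\Theta_j\equiv\rho$.

**Proof:** *Step 1: upper bounds.* The bound in (a) follows from (4) and Proposition 1.

For (b), apply Proposition 1 with $a=\rho$ and $\varphi(s)=(\bar F(s)-\bar F(1/\lambda))_+$. A packet sent at time $i\rho$ satisfies $\bar F(s_j)\le\bar F(1/\lambda)+Y_i$. The right side is nonnegative and depends only on the attack. Its average over $i$ converges almost surely to
$$
\bar F(1/\lambda)+\lambda\int_0^\rho\varphi=\lambda\int_0^{1/\lambda}\bar F=E\min\{1,\lambda\tau\}.
$$
Now (3) and (F2) give the bound, uniformly in the initial state.

*Step 2: combs.* For $0<\eta<a$, a *comb of spacing $a$* is the set
$$
\{u+ia+\eta V_i:i\in\mathbb Z\}\cap[0,H),
$$
where $u$ is uniform on $[0,a)$, the $V_i$ are uniform on $[0,1]$, and all are independent. Its mean measure is $dt/a$. Given $u$, it is formed from boundedly many independent points with bounded densities, so its law is at most a multiple of $P_H$. Hence the following two laws are patterns:

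- $\Pi_1$: a comb of spacing $\rho$ with probability $q$, and the empty set otherwise;
- $\Pi_2$: a comb of spacing $1/\lambda$.

*Step 3: a comb captures the transmitter.* Assume Condition 1 and fix $\delta\in(0,1/2)$. By monotone convergence,
$$
\int_0^\rho\min\{1/\eta,\,1/F(s+\eta)\}\,ds\to\infty\quad\text{as }\eta\downarrow0.
$$
The integrand is continuous on $[0,\rho]$. By Weierstrass's theorem, it has trigonometric minorants of period $\rho$ with nearly the same integral. We can thus fix $\eta\in(0,\rho)$ and a real trigonometric polynomial $\psi(s)=\sum_n\psi_ne^{2\pi\mathrm ins/\rho}$ with
$$
\psi(s)F(s+\eta)\le1\ \text{ on }[0,\rho),\qquad\psi_0\ge\frac{2}{\rho\delta}.
$$
Condition 1 gives $Ee^{-2\pi\mathrm in\Theta_0/\rho}\ne1$ for $n\ne0$. Dividing $\psi_n$ by $1-Ee^{-2\pi\mathrm in\Theta_0/\rho}$ for these $n$ defines a real trigonometric polynomial $v$ with
$$
v(s)-Ev(s-\Theta_0)=\psi(s)-\psi_0 .
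$$

Choose $H\ge\bar T/\delta$ with $(2\|v\|_\infty/\psi_0+2)/H\le\delta/2$, and apply Theorem 1 to $\Pi_1$. Call a nonempty window with indicator $1$ a *comb window*. Condition on the attack, and fix an offset $u$, in absolute time, for each comb window.

Let $\mathcal J$ be the set of $j$ for which $[t_j,t_j+2\rho]$ lies in a comb window. The event $\{j\in\mathcal J\}$ is known before packet $j$ is sent. For $j\in\mathcal J$, use the offset of that window to define
$$
\phi_j:=(u-t_j)\bmod\rho,\qquad\phi_j':=(u-t_{j+1})\bmod\rho .
$$
Let $D_j$ be the indicator of delivery. Since $s_j\le\phi_j+\eta$, (3) gives $E[D_j\mid\mathcal G_j]\le F(\phi_j+\eta)$. A loss gives $\phi_j'=\phi_j$, and a delivery gives $\phi_j'=\phi_j-\Theta_j$ modulo $\rho$. Therefore
$$
E\big[\psi_0D_j+v(\phi_j)-v(\phi_j')\,\big|\,\mathcal G_j\big]=E[D_j\mid\mathcal G_j]\,\psi(\phi_j)\le1 .
$$

Sum over $j\in\mathcal J$ with $t_j<t$ and use (F2). The $v$-terms telescope within each window, and each comb window contains at most two transmissions outside $\mathcal J$. Let $D(t)$ count the delivered packets sent in comb windows before $t$. Almost surely,
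$$
D(t)\le\frac{t}{\rho\psi_0}+\Big(\frac{2\|v\|_\infty}{\psi_0}+2\Big)\frac tH+o(t)\le\delta t+o(t). \tag{7}
$$

*Step 4: proof of (6).* Let $n_c(t)$ count the comb windows in $[0,t)$, and let $n_0(t)$ count the windows there with indicator $0$. A comb window is covered by an initial gap of length at most $\bar T$, an interval of length $\rho$ for each loss, and one of length at most $\bar T$ for each delivery. Thus
$$
\rho K(t)\ge(1-\delta)Hn_c(t)-\bar TD(t). \tag{8}
$$
The number of outages beginning in a window is at most:

- one plus its number of deliveries, for a comb window;
- one, for an empty window;
- $H/\rho+1$, for any window.

Thus
$$
R(t)\le D(t)+Hn_0(t)/\rho+t/H+O(1). \tag{9}
$$
By Theorem 1 and (F2), almost surely on $A$ and for all large $t$,
$$
Hn_c(t)\ge q(1-2\delta)t,\qquad Hn_0(t)\le2\delta t. \tag{10}
$$
For small $\delta$, (7)–(10) imply (6).

For the almost sure version, take $\sigma=0$ and use a Poisson process on the negative axis. Group the cells of $[0,\infty)$ into consecutive segments, such that the ratio of each length to the sum of the earlier lengths tends to infinity. Perform Step 3 of the proof of Theorem 1 independently in each segment, with a fresh coin. Sums of independent Poisson counts are Poisson, so the attack is 1-Poisson.

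Consider the event that a segment's coin shows heads and that, within the segment, the fractions in (10) hold with $3\delta/2$ in place of $2\delta$. These events are independent, and their probabilities tend to $\epsilon$. By the Borel–Cantelli lemma, (10) almost surely holds at the ends of infinitely many segments. Inequalities (7)–(9) are unchanged, so (6) follows at these instants.

*Step 5: equality in (b).* Let $\Theta_j\equiv\rho$, and apply Theorem 1 to $\Pi_2$. Consider a window with indicator $1$ and a packet with $[t_j,t_j+2/\lambda]$ inside it. Given $\sigma$ and the earlier windows, $(u-t_j)\bmod(1/\lambda)$ is uniform. The conditional mean of $\bar F(s_j)$ is therefore at least
$$
\lambda\int_0^{1/\lambda}\bar F(s+\eta)\,ds\ge E\min\{1,\lambda\tau\}-\lambda\eta .
$$
Each window contains at least $(H-2/\lambda)/\rho-1$ such packets. Apply (F2) over windows, and then (3) and (F2) over packets. For small $\eta$ and large $H$, almost surely on $A$,
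$$
\liminf_{t\to\infty}\frac{\rho K(t)}t\ge(1-\delta)\Big(1-\frac{2/\lambda+\rho}{H}\Big)\big(E\min\{1,\lambda\tau\}-\lambda\eta\big).
$$
Let $\delta,\eta\to0$ and $H\to\infty$. ∎

Since $\min\{1,x\}\le\frac e{e-1}(1-e^{-x})$, the bound in (b) is at most $1.59$ times the bound $1-Ee^{-\lambda\tau}$ for the Poisson process.

For short delays and $\Theta_j\equiv T$, the event that (6) holds for all large $t$ must be rare. If two successive losses are separated by $i$ deliveries, their pulses are at a distance within $\tau_{mad}$ of $\rho+iT$. Proposition 1 bounds the expected number of such pairs with $i<k$, and at most $t/(kT)+1$ losses are followed by $k$ or more deliveries. Hence, for every integer $k\ge1$,
$$
\limsup_{t\to\infty}EK(t)/t\le2\lambda^2\tau_{mad}\,k+1/(kT).
$$
By Fatou's lemma, the event has probability $O(\sqrt{\tau_{mad}})$ for fixed $\lambda$, $\rho$, $T$ and $\varepsilon<q$.

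We turn to moments. For $\theta>0$ define
$$
\Lambda(\theta):=\min_{0\le\vartheta\le\theta}\Big\{\lambda(e^\vartheta-1)+\frac{\theta-\vartheta}\rho\Big\}.
$$
This equals $\lambda(e^\theta-1)$ when $\lambda\rho e^\theta\le1$. It involves neither the delays nor the waiting times.

**Theorem 3.** Let Assumptions 1–2 hold. Every 1-Poisson attack satisfies $Ee^{\theta K(t)}\le C_\theta e^{\Lambda(\theta)t}$ for a constant $C_\theta$. Conversely, for all $r\ge1$, $b\ge0$ and $\varepsilon>0$, there is a stationary ergodic $r$-Poisson attack such that, for every strategy (2) with the given $\rho$ and $\bar T$,
$$
\liminf_{t\to\infty}\frac1t\ln Ee^{\theta K(t)-bR(t)}\ge\Lambda(\theta)-\varepsilon .
$$

**Proof:** By (4), $\theta K(t)\le\vartheta N([0,t+\rho))+(\theta-\vartheta)(t/\rho+1)$. Taking exponential moments gives the upper bound.

For the converse, put $\mu:=\min\{\lambda e^\theta,1/\rho\}$, $\nu:=\max\{\lambda,\mu\}$ and $I:=\nu\ln(\nu/\lambda)-\nu+\lambda$. The minimum defining $\Lambda$ is attained at $\vartheta=\ln(\nu/\lambda)$, and $\Lambda(\theta)=\theta\mu-I$.

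*Step 1: a harmful cell.* Fix $\eta\in(0,\rho/2)$ with $\bar F(2\eta)>0$, and a large cell length $\ell$. Set
$$
n:=\lfloor\nu\ell\rfloor,\qquad n':=\lfloor\mu(\ell-\bar T-2\rho)\rfloor,\qquad h:=\lceil\bar T/\eta\rceil .
$$
Draw $u$ uniformly from $\{\eta,2\eta,\dots,h\eta\}$. Place one uniform point in each tooth $[u+i\rho,u+i\rho+\eta]$, $0\le i<n'$, and $n-n'$ further uniform points in the first tooth. All teeth lie in $[0,\ell)$. Call this law $\Pi_*$.

Let $P^{(k)}$ be the law of $k$ independent uniform points of the cell. The density of $\Pi_*$ with respect to $P^{(n)}$ is bounded. So $P^{(n)}=\delta\Pi_*+(1-\delta)\Pi'$ for some $\delta\in(0,1)$ and some law $\Pi'$.

*Step 2: selectors.* We use the polynomial construction of limited independence (cf. Joffe [12]) on the circle. Let $m:=2r$. Partition $\mathbb Z$ into blocks by a stationary renewal process whose block length equals $k$ with probability proportional to $k^{-3}$. In a block starting at $i_0$, draw fresh independent uniform variables $V_0,\dots,V_{m-1}$ on $[0,1)$ and set
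$$
Z_i:=\sum_{k=0}^{m-1}V_k(i-i_0)^k\bmod1 .
$$
A nonsingular integer Vandermonde matrix maps the torus onto itself and preserves Haar measure. Hence any $m$ of the $Z_i$ are independent and uniform.

We have $Z_0,\dots,Z_{J-1}<\delta$ if a block of length at least $J$ starts at $0$ and $V_k<\delta/(mJ^k)$ for all $k$. Thus, for some $c_1>0$,
$$
\mathbb P(Z_0,\dots,Z_{J-1}<\delta)\ge c_1J^{-2-m(m-1)/2}. \tag{11}
$$

*Step 3: the attack.* Give the cells i.i.d. Poisson totals with mean $\lambda\ell$, independent of $(Z_i)$. Given the totals and $(Z_i)$, fill the cells independently:

- a cell with total $k\ne n$ is drawn from $P^{(k)}$;
- cell $i$ with total $n$ is drawn from $\Pi_*$ if $Z_i<\delta$, and from $\Pi'$ otherwise.

Translate by an independent uniform $\sigma\in[0,\ell)$.

The counts in $r$ intervals depend only on the cell totals and on the at most $m$ cells that contain endpoints. These have the same joint law as under the Poisson process, so the attack is $r$-Poisson.

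The stationary regenerative sequence $(Z_i)$ is ergodic. So is its product with an independent i.i.d. sequence, of which the sequence of cells is a factor. After the uniform translation, the attack is stationary and ergodic.

*Step 4: the estimate.* Let $J:=\lfloor t/\ell\rfloor-1$, so that cells $0,\dots,J-1$ lie in $[0,t)$. Condition on the event that they all have total $n$ and $Z_i<\delta$.

Consider one of these cells, and measure time from its left end. Let $t_*\in[0,\bar T]$ be the first transmission instant in the cell if the cell had no pulses. It is determined by the earlier pulses and by the variables $(\tau_j,\xi_j)$ of the packets sent earlier. Given these data, with probability at least $h^{-1}\bar F(2\eta)^{n'}$ we have $t_*\le u\le t_*+\eta$ and the next $n'$ delays exceed $2\eta$.

On this event no pulse of the cell precedes $t_*$. Packets are then sent at $t_*+i\rho$ for $0\le i<n'$, and all are lost. The pulses of the cell destroy no other packet.

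If this happens in all $J$ cells, then $K(t)\ge Jn'$ and $R(t)\le J+O(1)$. With (11),
$$
Ee^{\theta K(t)-bR(t)}\ge c_2J^{-2-m(m-1)/2}\Big(p_n(\ell)\,h^{-1}\bar F(2\eta)^{n'}e^{\theta n'-b}\Big)^J
$$
for some $c_2>0$. By Stirling's formula, $\ell^{-1}$ times the logarithm of the bracket tends to $\theta\mu-I+\mu\ln\bar F(2\eta)$ as $\ell\to\infty$. Choose $\eta$ small and then $\ell$ large. ∎

**Theorem 4.** Let Assumptions 1–2 hold, and let $\bar\kappa$ be as in (1).

**(a)** Assume Condition 3. Under every 1-Poisson attack:

1. the loop is stable in probability if $\lambda\rho<\bar\kappa$;
2. the loop is stable in probability if Condition 2 holds and $E\min\{1,\lambda\tau\}<\bar\kappa$;
3. $E\,\mathcal U(t)$ decays exponentially if $\Lambda(c)<\varpi^0$.

**(b)** Assume Condition 4 and $\mathcal U(0)>0$.

1. Let Condition 1 hold and $\lambda\rho>\bar\kappa$. Then $\mathcal U$ grows exponentially with positive probability under some stationary 1-Poisson attack. It is almost surely unbounded under some 1-Poisson attack that is not required to be stationary.
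2. Let $\Lambda(c)>\varpi^0$. Then for every $r$, the mean $E\,\mathcal U(t)$ grows exponentially under some stationary ergodic $r$-Poisson attack.

**Proof:** We have $-\varpi^0t+cK(t)=(\varpi^0+\varpi^1)(\rho K(t)-\bar\kappa t)$. So Condition 3 gives stability in probability whenever some $\kappa<\bar\kappa$ bounds the losses, and Theorem 2 yields (a1) and (a2).

In (b1) we have $q>\bar\kappa$. Choose $\varepsilon$ with $(\varpi^0+\varpi^1)(q-\varepsilon-\bar\kappa)>b\varepsilon$, and insert (6) into Condition 4. Items (a3) and (b2) follow from Theorem 3 with $\theta=c$. ∎

Inequality (1) is equivalent to $\lambda c<\varpi^0$, whereas $\Lambda(c)>\lambda c$ whenever $\lambda\rho<1$. Hence the two-mode estimate, Poisson counts and (1) give stability in probability, but they do not imply decay of the mean. The proof of [1, Theorem 1] obtains such decay by replacing the attack count with its expectation inside an exponential, and that step does not follow from these hypotheses.

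## IV. Example

Consider $\dot x=x-\frac32\hat x$, where $\hat x$ holds the last delivered sample. Let $\Theta_j\equiv T:=\ln\frac32$, and let the delays be uniform on $[0,d]$ with $d=10^{-4}$. Start the loop at time $-T$ with $\hat x=x\ne0$. We compare two designs.

- *Prompt retransmission:* $\rho=\ln\frac43$. Here $T/\rho$ is irrational, so Condition 1 holds.
- *Periodic transmission:* $\rho=T$. Here Condition 2 holds.

Let $x_1,x_2,\dots$ be the delivered samples, and put $x_{-1}=x_0=x(-T)$. If $x_k$ has delay $\tau$ and is followed by $n$ losses, integration gives
$$
x_{k+1}=\tfrac34(2-e^{n\rho})\,x_k+\tfrac94e^{n\rho}(1-e^{-\tau})(x_k-x_{k-1}).
$$
In both designs, $\max\{\frac29,\frac19e^{n\rho}\}\le|2-e^{n\rho}|\le e^{n\rho}$, with equality on the right for $n=0$.

If $|x_{k-1}|\le7|x_k|$, the second term is at most $216d$ times the first in absolute value. Then $|x_{k+1}|\ge(1-216d)|x_k|/6\ge|x_k|/7$. By induction, these bounds hold for all $k$.

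Take $\mathcal U:=|x|+|\hat x|$. At time $s$ after $x_k$ is sampled, and until $x_{k+1}$ is sampled, $\mathcal U$ lies between constant multiples of $e^s|x_k|$. For the lower bound, note that $|x|\ge|x_k|/2$ during the flight, and that $|x-\frac32\hat x|\ge(\frac12-12d)e^s|x_k|$ afterwards.

Put $a_\pm:=\ln\frac43-\ln(1\pm216d)$ and $\varpi^1=1$. Multiplying the one-step bounds gives:

- Condition 3 with $\varpi^0=a_+/T$, so that $\bar\kappa>0.396$;
- Condition 4 with $\varpi^0=a_-/T$ and $b=\ln9$, so that $\bar\kappa<0.433$.

Theorem 4 and the loss bound $\lambda E\tau$ for the Poisson process yield the following table for stability in probability.

| Design | Attack class | Stable if | Can be destabilized if |
|---|---|---|---|
| Prompt retransmission | Poisson process | $\lambda\le7900$ | not determined |
| Prompt retransmission | 1-Poisson | $\lambda\le1.37$ | $\lambda\ge1.51$ |
| Periodic transmission | 1-Poisson | $\lambda\le7900$ | not determined |

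Waiting longer after a loss thus raises the tolerable attack rate by a factor above $5000$. This protection does not extend to the mean. For the periodic design, Theorem 4(b2) applies as soon as $\lambda\ge0.74$.

## V. Conclusion

Under Condition 1, an attacker with exact Poisson counts can keep the network attack-active for a fraction of time arbitrarily close to $\min\{1,\lambda\rho\}$, without observing any transmission. For loops that attain the two-mode estimate, condition (1) of [1] is then the exact threshold for stability in probability. Slotted transmissions lower the fraction to at most $E\min\{1,\lambda\tau\}$. For decay of the mean, the threshold is $\Lambda(c)=\varpi^0$ for every strategy of the form (2).

The results concern one network and an attacker independent of the loop, and they do not decide stability at the thresholds themselves. The stationary attack of Theorem 2 acts on a rare event. The worst-case attack-active fraction for ergodic attacks, and for $r$-Poisson attacks with $r\ge2$, remains open.
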